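\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\tD}{\widetilde{\mathcal{D}}}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\TV}{\mathrm{TV}}

\title{An Elementary Perspective: How to Bound the Generalization Error
of Self-consuming Training Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative models are often retrained on a mixture of real data and their own
output, a process called a Self-consuming Training Loop (STL).
\citet{fu2025} bounded the generalization error of a stable learner trained on
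the data that such a loop produces. Their proof rests on a moment inequality
whose known proofs use dyadic partitions, random fixed points on the discrete
cube, or operator interpolation. This paper gives a self-contained proof that
needs none of these. In their place is a single inequality for the expectation
of a product, proved in a few lines by induction and the binomial theorem. The
argument recovers the full theorem, with explicit constants and without the
factors $\log n$ and $\log(n\alpha)$. It also gives a short proof of the optimal
high-probability bound for uniformly stable algorithms on i.i.d.\ data.
\end{abstract}

\section{Introduction}

Training sets now routinely contain the output of earlier generative models.
When this is repeated over many generations, the result is a Self-consuming
Training Loop (STL). A loop fed only by its own samples can collapse
\citep{shumailov2024,alemohammad2024}, whereas one that keeps enough real data
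can remain stable \citep{bertrand2024}.

The main theorem of \citet[Theorem~1]{fu2025} quantifies this for a learner
trained on the data of generation $i$. Its generalization error is small if the
learner is uniformly stable, the generator is accurate and \emph{recursively
stable}, and real data make up a constant fraction $\alpha$ of each training set.

How much machinery does this theorem need? If $\alpha=1$ and the generator always
returns the true distribution, the theorem becomes the bound of
\citet{bousquet2020} for uniformly stable algorithms. Every complete proof must
therefore establish that bound, and this is where the difficulty lies. The
original proof imports the moment inequality of \citet{bousquet2020} and applies
it twice. The sharper inequalities of \citet{nguyen2026a,nguyen2026b} could be
imported instead, but their proofs are longer still. We prove the theorem without
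importing any concentration result. The contributions are as follows.

1. \textbf{A Product Inequality for Stable Functions:} We bound the expected
product of the values that a nonnegative stable function takes on its own sample
(Lemma~\ref{lem:product}). The proof is one induction on the sample size, valid
on any probability space.

2. \textbf{A Direct Route from Stability to Generalization:} Markov's inequality
turns the product bound into the optimal tail bound for stable algorithms
(Lemma~\ref{lem:tail}). There is no resampling, symmetrization or multiscale
decomposition.

3. \textbf{The Generalization Bound for STLs:} We deduce the theorem of
\citet{fu2025} under its original hypotheses, in a slightly sharper form
(Theorem~\ref{thm:main}).

\section{Related Work}

Two lines of research meet in the theorem studied here.

\textbf{Self-consuming Training Loops}. \citet{shumailov2024} and
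\citet{alemohammad2024} exhibited collapse in experiments and in Gaussian models.
\citet{bertrand2024} controlled the parameters of iteratively retrained
likelihood models, and \citet{fu2024} controlled the total variation distance to
the real distribution for diffusion models. For a single round of generation,
\citet{zheng2023} obtained a stability bound by conditioning on the real sample.
\citet{fu2025} extended that approach to many rounds.

\textbf{Algorithmic stability}. Consider a $\beta$-uniformly stable algorithm with
loss in $[0,M]$, trained on $n$ i.i.d.\ points. Besides the sampling error
$M\sqrt{\log(1/\delta)/n}$, the bound of \citet{bousquet2002} contains the term
$\beta\sqrt{n\log(1/\delta)}$. \citet{feldman2019} reduced this term to
$\beta\log n\log(n/\delta)$, and \citet{bousquet2020} to
$\beta\log n\log(1/\delta)$. \citet{nguyen2026a} reached $\beta\log(1/\delta)$.
Matching lower bounds and an extension to Hilbert spaces are given by
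\citet{nguyen2026b}.

\begin{remark}
Several parts of our argument are borrowed. The division of the error into a
distribution shift and three stochastic terms is that of \citet{fu2025}, who
follow \citet{zheng2023}. Up to constants, the statement of Lemma~\ref{lem:tail}
is due to \citet{nguyen2026a}, and inserting their moment inequality into the
original proof would also remove its logarithms. Their paper is the closest to
ours in method, since it too bounds an exponential moment by the expectation of a
product, in their case on the discrete cube. The estimate
$\log(1+x)\ge x-x^2$ that we use for this step is standard
\citep[e.g.,][]{cesa2007}, and splitting off a common minorant is Doeblin's device
from the theory of Markov chains. What is new, to our knowledge, is
Lemma~\ref{lem:product} and its inductive proof.
\end{remark}

\section{Preliminaries}\label{sec:prelim}

We recall the model of \citet{fu2025} and its two notions of stability. All maps
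are assumed measurable.

\subsection{Generative Models within Self-consuming Training Loops}

The real dataset $S_0$ consists of $n$ independent draws from a distribution
$\D_0$ on $\Z$. Put $\tS_0=S_0$ and $\tD_0=\D_0$. For $j\ge1$, a generative model
fitted to $\tS_{j-1}$ defines a distribution $\D_j$, from which a synthetic
dataset $S_j$ is drawn. The next training set $\tS_j$ has $m=\alpha n$ points of
$S_0$ and $k=(1-\alpha)n$ points of $S_j$, where $0<\alpha\le1$ and the retained
indices do not depend on the data. The corresponding mixed distribution is
\[
\tD_j=\alpha\D_0+(1-\alpha)\D_j .
\]
At the final generation $i$ we write $\tS_i=(X,Y)$, with real part $X\in\Z^m$ and
synthetic part $Y\in\Z^k$. As in \citet[Section~4]{fu2025}, the synthetic points
are i.i.d.\ given $S_0$. That is, $\D_i=\D_i(S_0)$, and the conditional law of
$Y$ is the product measure $\D_i^{k}(S_0)$.

A learning algorithm $\A$ maps a dataset in $\Z^n$ to a hypothesis. For a loss
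$\ell$, the population and empirical risks of a hypothesis $w$ are
\[
R_{\D}(w)=\int\ell(w,z)\,d\D(z),\qquad
\widehat R_{S}(w)=\frac1n\sum_{z\in S}\ell(w,z).
\]
We take $0\le\ell\le M$ with $M>0$. A loss with $|\ell|\le M$ reduces to this
case after adding $M$ to it and doubling the bound.

\subsection{Algorithmic Stability}

Two datasets are \emph{neighbors} if they differ in at most one coordinate.

\begin{definition}[Uniform Stability, \citealp{bousquet2002}]
The algorithm $\A$ is $\beta_n$-uniformly stable if
$|\ell(\A(S),z)-\ell(\A(S'),z)|\le\beta_n$ for all neighbors $S,S'\in\Z^n$ and
all $z\in\Z$.
\end{definition}

The second notion compares two runs of the whole loop. We state it for the total
variation distance, which is the version used in the theorem.

\begin{definition}[Recursive Stability, \citealp{fu2025}]
The recursive stability parameter of the generative model at generation $i$ is
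\[
\gamma_n^i=\sup\big\{\TV\big(\D_i^{k}(S_0),\D_i^{k}(S_0')\big):
S_0,S_0'\in\Z^n\text{ are neighbors}\big\}.
\]
\end{definition}

\section{General Theoretical Results}

Let $w=\A(\tS_i)$. The mixed distribution separates the two sources of error:
\begin{equation}\label{eq:split}
\big|R_{\D_0}(w)-\widehat R_{\tS_i}(w)\big|
\le\underbrace{\big|R_{\D_0}(w)-R_{\tD_i}(w)\big|}_{\text{distribution shift}}
+\underbrace{\big|R_{\tD_i}(w)-\widehat R_{\tS_i}(w)\big|}_{\text{error on the mixed distribution}} .
\end{equation}
The first is controlled by the accuracy of the generator, and the second by the
two stability parameters.

\begin{theorem}[General Generalization Bound]\label{thm:main}
In the setting of Section~\ref{sec:prelim}, let $\A$ be $\beta_n$-uniformly
stable, and suppose that $\TV(\tD_j,\D_{j+1})\le d_{\TV}(n)$ for $0\le j<i$. Fix
$\delta\in(0,1)$ and put $t=\log(10/\delta)$. With probability at least
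$1-\delta$,
\begin{align}
\big|R_{\D_0}(\A(\tS_i))-\widehat R_{\tS_i}(\A(\tS_i))\big|
\le{}&22\,\gamma_n^i\alpha Mt+5M\sqrt{t/n}
+\beta_n\Big(22\,t+3\alpha\sqrt{(1-\alpha)nt}\Big)\notag\\
&+d_{\TV}(n)\,M\,\frac{1-(1-\alpha)^i}{\alpha}.\label{eq:main}
\end{align}
\end{theorem}

\begin{remark}\textbf{Recovering the Original Bound}.
Theorem~1 of \citet{fu2025} bounds the same quantity by a constant multiple of
\begin{align}
&\gamma_n^i\alpha M\log(n\alpha)\log(1/\delta)+M\sqrt{\log(1/\delta)/n}\notag\\
&\quad+\beta_n\Big(\log n\log(1/\delta)+\alpha\sqrt{(1-\alpha)n\log(1/\delta)}\Big)
+d_{\TV}(n)\,M\,\frac{1-(1-\alpha)^i}{\alpha}.\label{eq:old}
\end{align}
As in \citet{bousquet2020}, $\log(1/\delta)$ is read here as
$\max\{1,\log(1/\delta)\}$.\footnote{This changes nothing for $\delta\le1/e$, and
some such convention is necessary. Take $\alpha=1$, every $\D_j$ uniform on
$\{0,1\}$, $\ell(w,z)=z$, and $n$ odd. The error is always at least $1/(2n)$,
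while \eqref{eq:old} read literally tends to $0$ as $\delta\to1$.}
Then $t\le4\log(1/\delta)$. For $\alpha n\ge2$, each term of \eqref{eq:main} is
therefore at most a universal multiple of the matching term of \eqref{eq:old}.
The case $\alpha n=1$ is covered as well. If $t>n$, the error is at most
$M\le M\sqrt{t/n}$. If $t\le n$, then $n\ge3$ and
$\gamma_n^i\alpha Mt\le Mt/n\le M\sqrt{t/n}$. Thus Theorem~\ref{thm:main} implies
the original theorem for all values of the parameters.
\end{remark}

\begin{remark}\textbf{Randomness in the Generator}.
The hypothesis on $d_{\TV}(n)$ enters only a deterministic step of the proof. If
it holds with probability $1-\delta'$, then \eqref{eq:main} holds with probability
at least $1-\delta-\delta'$. If $\D_i$ also depends on a seed independent of
$S_0$, such as the randomness used in earlier generations, the theorem applies
conditionally on the seed, with $\gamma_n^i$ computed for that seed.
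\end{remark}

\begin{remark}\textbf{Comparison with Previous Proofs}.
We know of three earlier routes to the concentration estimate behind the theorem.
Each first resamples one training point at a time, so as to approximate the error
by a sum of conditionally centered functions. Each then bounds the moments of that
sum and converts moments into tails. They differ in how the moments are bounded.

1. \textbf{Dyadic Partitions.} \citet{bousquet2020}, on whom \citet{fu2025} rely,
telescope conditional expectations along $\lceil\log_2n\rceil$ levels of nested
partitions. On every block they apply moment forms of the McDiarmid and
Marcinkiewicz--Zygmund inequalities.

2. \textbf{Random Fixed Points.} \citet{nguyen2026a} bound a product on the
discrete cube through the second factorial moment of the number of fixed points of
a random map. They control a square function by the Poincar\'e and McDiarmid
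inequalities. They then pass to general distributions by a two-copy randomization,
which creates a further term to estimate.

3. \textbf{Interpolation.} \citet{nguyen2026b} combine the Hoeffding
decomposition, a weak type $(1,1)$ estimate, Marcinkiewicz interpolation and
duality.

These moment inequalities cover more general sums than the theorem requires, and
we do not reprove them. For the present purpose, Lemmas~\ref{lem:product}
and~\ref{lem:tail} replace the resampling, the moment inequality and the
conversion to tails together.
\end{remark}

\begin{remark}\textbf{Proof Sketch of Theorem~\ref{thm:main}}.
The two terms of \eqref{eq:split} are treated separately. The complete proof is in
the appendix.

\textbf{Distribution Shift:} Each generation adds at most $d_{\TV}(n)$ to the
distance from $\D_0$, and mixing with real data multiplies that distance by
$1-\alpha$. The total is a geometric sum.

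\textbf{Error on the Mixed Distribution:} On an i.i.d.\ sample $Z$, an exponential
moment of the error is controlled by $\E\prod_jq(Z,Z_j)$, where $q$ is one plus a
small multiple of the centered loss. Write $q=u+r$, where $u\ge0$ does not depend
on the training set and $r\ge0$ is small, and expand the product. A term containing
a factor $u$ is an instance of the same problem with fewer points. The one
remaining term is a product of small numbers. We apply the resulting bound to the
synthetic points given $S_0$, and to the real points after averaging over the
synthetic ones. A bounded differences estimate accounts for the averaging.
\end{remark}

\section{Conclusion}

The generalization bound of \citet{fu2025} for STLs follows from the binomial
theorem, Markov's inequality and a standard martingale estimate. The key fact is
that the class of nonnegative stable functions with constant mean is closed under
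two operations: subtracting a common minorant and freezing sample points. This
permits an induction on the sample size, which shortens the proof and removes its
logarithmic losses.

\appendix
\section{Appendix}

\subsection{Auxiliary Definitions}

\begin{definition}[Stable Functions and Their Gaps]
A function $f:\Z^N\times\Z\to\mathbb R$ is \emph{$\varepsilon$-stable} if
$|f(s,z)-f(s',z)|\le\varepsilon$ for all neighbors $s,s'\in\Z^N$ and all $z\in\Z$.
Its \emph{gap} at $s=(s_1,\dots,s_N)$, relative to a distribution $\mu$ on $\Z$, is
\[
\Delta_\mu(f;s)=\sum_{j=1}^N\Big(\int f(s,z)\,d\mu(z)-f(s,s_j)\Big).
\]
\end{definition}

Freezing some coordinates of $s$ leaves an $\varepsilon$-stable function of the
others.

\begin{definition}[Total Variation Distance]
For distributions $P,Q$ on the same space, $\TV(P,Q)=\sup_B|P(B)-Q(B)|$, where $B$
ranges over the measurable sets.
\end{definition}

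If $0\le h\le M$, writing $h=\int_0^M\mathbf 1\{h>v\}\,dv$ gives
\begin{equation}\label{eq:tv}
\Big|\int h\,dP-\int h\,dQ\Big|\le M\,\TV(P,Q).
\end{equation}

\subsection{Auxiliary Lemmas}

Throughout this subsection, $Z=(Z_1,\dots,Z_N)$ consists of $N\ge0$ independent
draws from a distribution $\mu$, and $[N]=\{1,\dots,N\}$. We let $T$ be an
exponential random variable of mean one. We need only two facts about it:
$\E T^N=N!\ge(N/e)^N$ and $\E e^{T/2}=2$.

\begin{lemma}[Product Inequality]\label{lem:product}
Let $q:\Z^N\times\Z\to[0,\infty)$ be $\varepsilon$-stable, and suppose that
$\int q(s,z)\,d\mu(z)=a<\infty$ for every $s$. Then, with $\xi=2e\varepsilon T$,
\[
\E\prod_{j=1}^Nq(Z,Z_j)\le\E(a+\xi)^N .
\]
\end{lemma}

\begin{proof}
We use induction on $N$, for all $q$ and $a$ at once. For $N=0$ both sides equal
$1$. For $N\ge1$, fix any $s^*\in\Z^N$ and put
\[
u(z)=\max\{q(s^*,z)-N\varepsilon,\,0\},\qquad r(s,z)=q(s,z)-u(z).
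\]
Since $q\ge0$ and $|q(s,z)-q(s^*,z)|\le N\varepsilon$, we have
$0\le r\le2N\varepsilon$. Moreover, $r$ is $\varepsilon$-stable, and its mean
$b=\int r(s,z)\,d\mu(z)=a-\int u\,d\mu$ is nonnegative and does not depend on $s$.
We claim that for every $J\subseteq[N]$,
\begin{equation}\label{eq:claim}
\E\Big[\prod_{j\in J}r(Z,Z_j)\,\Big|\,(Z_j)_{j\notin J}\Big]\le\E(b+\xi)^{|J|}.
\end{equation}
For $J\ne[N]$, this is the induction hypothesis, applied to $r$ with the
coordinates outside $J$ frozen. For $J=[N]$, the product is at most
$(2N\varepsilon)^N\le\E\xi^N\le\E(b+\xi)^N$.

Now expand the product. By \eqref{eq:claim}, and because the $u(Z_j)$ are
independent and nonnegative with mean $a-b$,
\begin{align*}
\E\prod_{j=1}^Nq(Z,Z_j)
&=\sum_{J\subseteq[N]}\E\Big[\prod_{j\notin J}u(Z_j)\prod_{j\in J}r(Z,Z_j)\Big]\\
&\le\sum_{J\subseteq[N]}(a-b)^{N-|J|}\,\E(b+\xi)^{|J|}=\E(a+\xi)^N.\qedhere
\end{align*}
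\end{proof}

\begin{lemma}[Tail of the Gap]\label{lem:tail}
Let $f:\Z^N\times\Z\to[0,M]$ be $\beta$-stable, and let $t>0$. With probability at
least $1-4e^{-t}$,
\[
|\Delta_\mu(f;Z)|\le22N\beta t+3M\sqrt{Nt}.
\]
\end{lemma}

\begin{proof}
Write $\Delta=\Delta_\mu(f;Z)$. Since $|\Delta|\le NM$, we may assume that $t<N$.
Put
\[
g(s,z)=\int f(s,z')\,d\mu(z')-f(s,z),\qquad
\lambda=\big(22N\beta+2M\sqrt{N/t}\big)^{-1}.
\]
Then $\Delta=\sum_jg(Z,Z_j)$ and $|\lambda g|\le\lambda M\le1/2$. For either sign,
$q=1\pm\lambda g$ satisfies the hypotheses of Lemma~\ref{lem:product} with $a=1$
and $\varepsilon=2\lambda\beta$. Here $N\xi=4eN\lambda\beta T\le T/2$, because
$8e<22$. Hence $\E(1+\xi)^N\le\E e^{N\xi}\le2$.

For $|x|\le1/2$ we have $e^x\le e^{x^2}(1+x)$, since $\log(1+x)-x+x^2$ vanishes at
$0$ and has derivative $x(1+2x)/(1+x)$. Therefore
\[
\E e^{\pm\lambda\Delta}
\le e^{N\lambda^2M^2}\,\E\prod_{j=1}^N\big(1\pm\lambda g(Z,Z_j)\big)
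\le2e^{N\lambda^2M^2}.
\]
By Markov's inequality for each sign, with probability at least $1-4e^{-t}$,
\[
|\Delta|\le t/\lambda+N\lambda M^2
\le22N\beta t+2M\sqrt{Nt}+\tfrac12M\sqrt{Nt}.\qedhere
\]
\end{proof}

The last lemma is classical \citep{azuma1967,mcdiarmid1989}. We include its usual
proof for completeness.

\begin{lemma}[Bounded Differences]\label{lem:bd}
Suppose that $\phi:\Z^N\to\mathbb R$ satisfies $|\phi(s)-\phi(s')|\le c$ for all
neighbors $s,s'$, and let $t>0$. With probability at least $1-2e^{-t}$, we have
$|\phi(Z)-\E\phi(Z)|\le c\sqrt{2Nt}$.
\end{lemma}

\begin{proof}
We may assume that $Nc>0$. By independence, the increments $d_j$ of the martingale
$\E[\phi(Z)\mid Z_1,\dots,Z_j]$ satisfy $|d_j|\le c$. Convexity gives
$\E[e^{\pm\lambda d_j}\mid Z_1,\dots,Z_{j-1}]\le\cosh(\lambda c)\le e^{\lambda^2c^2/2}$,
so $\E e^{\pm\lambda(\phi(Z)-\E\phi(Z))}\le e^{N\lambda^2c^2/2}$. Apply Markov's
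inequality with $\lambda=c^{-1}\sqrt{2t/N}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Recall that $w=\A(X,Y)$, $m=\alpha n$ and $k=(1-\alpha)n$. We bound the two terms
of \eqref{eq:split} in turn.

\medskip\noindent\textbf{Upper Bounding the Distribution Shift}

\smallskip
Let $\tau_j=\TV(\D_0,\tD_j)$, so that $\tau_0=0$. For $1\le j\le i$, the definition
of $\tD_j$ and the triangle inequality give
\[
\tau_j=(1-\alpha)\,\TV(\D_0,\D_j)\le(1-\alpha)\big(\tau_{j-1}+d_{\TV}(n)\big).
\]
Iterating and using \eqref{eq:tv}, we get
\begin{equation}\label{eq:shift}
\big|R_{\D_0}(w)-R_{\tD_i}(w)\big|\le M\tau_i
\le d_{\TV}(n)\,M\sum_{j=1}^i(1-\alpha)^j
\le d_{\TV}(n)\,M\,\frac{1-(1-\alpha)^i}{\alpha}.
\end{equation}

\medskip\noindent\textbf{Upper Bounding the Error on the Mixed Distribution}

\smallskip
The contributions of the real and the synthetic points are
\[
\Phi=\sum_{j=1}^m\big(R_{\D_0}(w)-\ell(w,X_j)\big),\qquad
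\Psi=\sum_{j=1}^k\big(R_{\D_i}(w)-\ell(w,Y_j)\big).
\]
With $\overline\Phi=\E[\Phi\mid S_0]$, we have
\[
n\big(R_{\tD_i}(w)-\widehat R_{\tS_i}(w)\big)
=\underbrace{\Psi}_{\text{Term 1}}
+\underbrace{\Phi-\overline\Phi}_{\text{Term 2}}
+\underbrace{\overline\Phi}_{\text{Term 3}}.
\]

\emph{Term 1.} Condition on $S_0$. Then $Y$ is an i.i.d.\ sample from $\D_i$, and
$\Psi$ is the gap at $Y$ of the $\beta_n$-stable function
$(y,z)\mapsto\ell(\A(X,y),z)$. By Lemma~\ref{lem:tail}, except with probability
$4e^{-t}$,
\[
|\Psi|\le22k\beta_nt+3M\sqrt{kt}.
\]

\emph{Term 2.} Condition on $S_0$ again. Replacing one point of $Y$ changes each of
the $m$ summands of $\Phi$ by at most $2\beta_n$. By Lemma~\ref{lem:bd}, except
with probability $2e^{-t}$,
\[
|\Phi-\overline\Phi|\le2m\beta_n\sqrt{2kt}.
\]

\emph{Term 3.} Condition on the points of $S_0$ outside $X$, so that $X$ is still
an i.i.d.\ sample from $\D_0$. Let $K_x$ be the measure $\D_i^k(S_0)$ when $X=x$,
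and define
\[
f(x,z)=\int\ell(\A(x,y),z)\,dK_x(y)\in[0,M].
\]
By Fubini's theorem, $\overline\Phi=\Delta_{\D_0}(f;X)$. Replacing one point of $x$
changes the integrand by at most $\beta_n$, and changes $K_x$ by at most
$\gamma_n^i$ in total variation. So $f$ is $(\beta_n+M\gamma_n^i)$-stable by
\eqref{eq:tv}. By Lemma~\ref{lem:tail}, except with probability $4e^{-t}$,
\[
|\overline\Phi|\le22m(\beta_n+M\gamma_n^i)t+3M\sqrt{mt}.
\]

Each bound on a conditional failure probability also holds unconditionally, and
the three bounds sum to $10e^{-t}=\delta$. Add the three estimates, divide by $n$,
and use $m+k=n$ and $\sqrt m+\sqrt k\le\sqrt{2n}$. With probability at least
$1-\delta$,
\[
\big|R_{\tD_i}(w)-\widehat R_{\tS_i}(w)\big|
\le22(\beta_n+\alpha M\gamma_n^i)t+3\sqrt2\,M\sqrt{t/n}
+2\sqrt2\,\alpha\beta_n\sqrt{(1-\alpha)nt}.
\]
Since $3\sqrt2<5$ and $2\sqrt2<3$, inserting this and \eqref{eq:shift} into
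\eqref{eq:split} proves \eqref{eq:main}.
\end{proof}

\end{document}
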